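# A threshold at tail index d/(d−1) for the least squares estimator of a multiple isotonic regression function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the model $Z=f(x)+\epsilon$ on a cubic grid of $n$ points in $[0,1]^d$, $d\ge2$, where $f$ is non-decreasing in each coordinate and the errors are i.i.d. with mean zero. Bagchi and Dhar (2018) state that, under finite variance, the least squares estimator has a pointwise limit distribution at the rate $n^{-1/(d+2)}$. We examine how far a statement of this kind can go at an interior point where $f$ is differentiable with positive partial derivatives. If the errors have power tails of index $1<\alpha<d/(d-1)$, we show that the estimator has a non-degenerate limit distribution at the rate $n^{-1/(d+\alpha/(\alpha-1))}$. Beyond this index, the exponent stops improving. If $d\ge3$ and the errors are non-degenerate with a finite moment of order greater than $d/(d-1)$, the estimation error is $o_P(n^{-1/(2d)})$, and no faster rate holds for all continuously differentiable $f$. For $d=2$ and normal errors, the rate $n^{-1/4}$ also fails for some continuously differentiable $f$.

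**Keywords:** Heavy tails, Lower bound, Non-standard asymptotic distribution, Rate of convergence, Set-indexed partial sums

## 1 Introduction

For one covariate, the pointwise behaviour of the isotonic least squares estimator (LSE) is classical. If the errors have finite variance and $f$ has a positive derivative at the point of interest, the error multiplied by $n^{1/3}$ converges to a multiple of Chernoff's distribution (Brunk (1970)). One proves an invariance principle for the local partial sums, shows that distant observations are negligible, and applies the continuous mapping theorem. Anevski and Hössjer (2006) developed this into a general scheme.

Much less is known for $d\ge2$ covariates. Chatterjee et al. (2018) and Han et al. (2019) bounded the global risk of the LSE, and Han and Wellner (2019) studied global rates of least squares under heavy tails. Han and Zhang (2020) obtained a pointwise limit at the rate $n^{-1/(d+2)}$ for the block estimator of Fokianos et al. (2020), and remarked that such a theory is hard to expect for the LSE. Ren (2026) treated additive models. For the LSE itself, Bagchi and Dhar (2018, Theorem 2.7) state a limit theorem at the rate $n^{-1/(d+2)}$. It rests on a convex minorant characterization which already fails on a $2\times2$ grid (see Section 2.1). We know of no other published non-degenerate limit law for the LSE at a point where $f$ has positive gradient and the grid is refined in every coordinate.

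This article asks when the conclusion that Bagchi and Dhar aimed at is true. We work on a cubic grid with i.i.d. centred errors, at an interior point where $f$ is differentiable with positive partial derivatives.

For power tails of index $1<\alpha<d/(d-1)$, the classical scheme can be carried out. The LSE converges at the rate $n^{-\kappa}$, where

$$\kappa=\frac{1}{d+\alpha/(\alpha-1)},\tag{1.1}$$

to a max-min functional of stable noise with a linear drift (Theorem 2.5). In the plane, this covers every $\alpha\in(1,2)$.

At $\alpha=2$, formula (1.1) would give the exponent $1/(d+2)$. For $d\ge3$, however, the exponent stops at $1/(2d)$, its value at $\alpha=d/(d-1)$. For every non-degenerate error law with a finite moment of order above $d/(d-1)$, the error is $o_P(n^{-1/(2d)})$, and this cannot be improved over continuously differentiable functions (Theorem 2.6). Under finite variance, the LSE is therefore polynomially slower than the block estimator at some such functions, along a subsequence. For $d=2$ and normal errors, we show that the rate $n^{-1/4}$ fails as well. These examples are only once continuously differentiable, and we do not determine the rate under stronger smoothness.

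Several ideas are borrowed. Splitting the errors by size before chaining comes from the theory of set-indexed stable processes (Adler and Feigin (1984), Bass and Pyke (1984, 1985)), whose entropy condition for lower sets amounts to $\alpha<d/(d-1)$. The use of an antichain follows Han et al. (2019). The main new steps concern the estimator itself. To localize it, we place it between two fits on orthants and show that their means nearly agree, in the spirit of uniqueness proofs for random-field models (Aizenman and Wehr (1990)). For the lower bound, we transfer a bias from a sharp corner to an almost flat cone by the touching argument of viscosity theory (Crandall et al. (1992)).

Section 2.1 collects properties of the estimator, Section 2.2 gives the limit distribution, and Section 2.3 gives the lower bound. Consequences for inference are in Section 3, and concluding remarks are in Section 4. The longer proofs are in the Appendix.

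## 2 The Least Squares Estimator and Its Asymptotic Behaviour

Let $d\ge2$ and $n=N^d$. We observe

$$Z_x=f(x)+\epsilon_x,\qquad x\in\{1/N,2/N,\dots,1\}^d,\tag{2.1}$$

where $f:[0,1]^d\to\mathbb R$ is non-decreasing in each coordinate and the $\epsilon_x$ are i.i.d. with mean zero. The LSE $\hat f_n$ minimizes the sum of squared residuals over arrays that are non-decreasing in each coordinate. For $u\in(0,1)^d$, put $u_n=\lceil Nu\rceil/N$ and $\hat f_n(u)=\hat f_n(u_n)$.

**Definition 2.1.** *A point $u\in(0,1)^d$ is regular if $f$ is differentiable at $u$ and all its partial derivatives $f_1(u),\dots,f_d(u)$ are positive.*

Inequalities between vectors are coordinatewise. A set $U$ is upper if $s\in U$ and $s'\ge s$ imply $s'\in U$, and lower sets are complements of upper sets. The letters $U$ and $L$ always denote upper and lower sets. We write $\mathbf 1=(1,\dots,1)$, $\ell(s)=\sum_ks_k$ and $D_R=[-R,R]^d$. The Euclidean and $\ell_1$ norms are $|s|$ and $|s|_1$, and $[t]_R=\max(-R,\min(t,R))$. Constants $c,C$ do not depend on $n$.

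### 2.1 Comparison Properties of the Estimator

For data $y$ on a finite lattice box, the isotonic fit is

$$\hat y(x)=\max_{U\ni x}\min_{L\ni x}\bar y(U\cap L)=\min_{L\ni x}\max_{U\ni x}\bar y(U\cap L),\tag{2.2}$$

where $\bar y(A)$ is the average of $y$ over $A$.

**Lemma 2.2.**

*(i) The fit is non-decreasing in $y$ and commutes with adding constants and multiplying by positive constants.*

*(ii) The fit at $x$ does not decrease when either corner of the box is moved downward, provided that $x$ remains in the box.*

*(iii) Let $U_t=\{\hat y\ge t\}$ and $L_t=\{\hat y\le t\}$. Then $\sum_{U_t}y=\sum_{U_t}\hat y$, and for all $L$ and $U$,*
$$\sum_{U_t\cap L}(y-t)\ge0\ge\sum_{U\cap L_t}(y-t).$$

*(iv) Let $y,y'$ be data on two boxes that both contain all lattice points of the ball $|s-s_0|\le2\rho$, where $\rho$ exceeds the lattice spacings. If $y\le y'$ on the ball and $\hat y\le\hat y'$ on the shell $\rho\le|s-s_0|\le2\rho$, then $\hat y\le\hat y'$ on the ball.*

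*Proof.* Formula (2.2) and part (iii) are standard (Robertson et al. (1988), Sections 1.3 and 1.4). Part (i) follows from (2.2). So does (ii), because lowering the top corner restricts the choice of $L$, and lowering the bottom corner enlarges the choice of $U$.

For (iv), suppose that $t=\hat y(x)>\hat y'(x)=t'$ for some $x$ with $|x-x_0|<\rho$, where $x_0=s_0$. Let
$$A=\{s:|s-s_0|<\rho,\ \hat y(s)\ge t,\ \hat y'(s)\le t'\}.$$
If $s\in U_t$ has an upper lattice neighbour in $A$, then $\hat y'(s)\le t'<\hat y(s)$. Thus $s$ is not in the shell, and so $s\in A$. Hence $U_t\setminus A$ is an upper set, and (iii) gives $\bar y(A)\ge t$. Symmetrically, $\bar y'(A)\le t'$. This contradicts $y\le y'$ on $A$. □

We use these properties in place of Theorem 2.2 of Bagchi and Dhar (2018), which identifies the cumulative sums of the LSE with the greatest minorant of the cumulative sum diagram having a monotone mixed derivative. To see that this identification fails, take $N=d=2$, with data $2$ at $(\frac12,\frac12)$ and $(1,1)$, and $0$ at the other two points. The function $x_1x_2$ is such a minorant, and it equals $1/4$ at $(\frac12,\frac12)$. The LSE there is $2/3$, so its normalized cumulative sum is only $1/6$.

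### 2.2 Asymptotic Distribution

A *scale* is a sequence $h=h_n\to0$ with $Nh\to\infty$, where $N$ may run through a subsequence. Given a scale and $\nu\in(0,\infty)^d$, introduce the local coordinates $s_k=\nu_k(x_k-u_{n,k})/h$. The design becomes a box $\mathbb G_n$ in a lattice $\Lambda_n\ni0$ with
$$m=\frac{nh^d}{\nu_1\cdots\nu_d}$$
points per unit volume. Extend the errors to an i.i.d. family on $\Lambda_n$, and define
$$\lambda_n(A)=\frac{\#(A\cap\Lambda_n)}m,\qquad \mathbb W_n(A)=\frac1{mh}\sum_{s\in A\cap\Lambda_n}\epsilon_s,\qquad \|\mathbb W_n\|_Q=\sup_{U,L}|\mathbb W_n(Q\cap U\cap L)|.$$
The *fit with drift $F$* on a box is the isotonic fit of the data $F(s)+\epsilon_s/h$.

We use three conditions on a scale.

* **(M)** There are $\gamma\in(0,1)$ and $0\le\beta<\min(\gamma,1-\gamma)$ such that $E\|\mathbb W_n\|_Q\le C\lambda_n(Q)^\gamma(1+\operatorname{diam}Q)^\beta$ for all boxes $Q$.
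* **(V)** For some $q\in(1,2]$, $E|\epsilon|^q<\infty$ and $m^{1/q}=o(mh)$.
* **(N)** With $\nu=\mathbf 1$, $\liminf_nE\sup_L\{-\mathbb W_n(L\cap[0,1]^d)\}>0$.

The validity of (M) and (V) does not depend on $\nu$. We say that the errors have *power tails of index $\alpha$* if, as $t\to\infty$,

$$t^\alpha P(\epsilon>t)\to c_+,\qquad t^\alpha P(\epsilon<-t)\to c_-,\qquad 0<c_++c_-<\infty.\tag{2.3}$$

**Lemma 2.3.**

*(a) Assume (2.3) with $1<\alpha<d/(d-1)$, and let $h=(\nu_1\cdots\nu_d/n)^\kappa$. Then $mh=m^{1/\alpha}$, and (M) holds. Moreover, define $\mathbb W_n^\tau$ by replacing each $\epsilon$ with the centred version of $\epsilon1\{|\epsilon|>\tau m^{1/\alpha}\}$. Then, for every $R$,*
$$\lim_{\tau\downarrow0}\limsup_nE\|\mathbb W_n-\mathbb W_n^\tau\|_{D_R}=0.$$

*(b) Let $d\ge3$, and let the errors be non-degenerate with a finite moment of order greater than $d/(d-1)$. Then $h=n^{-1/(2d)}$ satisfies (M), (V) and (N).*

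*(c) Let $d=2$, and let the errors be normal with positive variance. Along a subsequence, there is a scale with $n^{1/4}h\to\infty$ that satisfies (M), (V) and (N).*

The proof is in Section A.1.

For $0<\underline a\le\overline a$, let $\chi(s)=\sum_k(\overline a\,s_k^+-\underline a\,s_k^-)$. At a regular point, there are constants $\underline a,\overline a$ such that
$$-\chi(u-x)\le f(x)-f(u)\le\chi(x-u)\qquad\text{on }[0,1]^d.$$
Indeed, differentiability gives the upper bound on some cube $u+D_\delta$. For $x\le u+\delta\mathbf 1$, use $f(x)\le f(x\vee(u-\delta\mathbf 1))$ and decrease $\underline a$. For the remaining $x$, use the boundedness of $f$ and increase $\overline a$. The lower bound is symmetric.

Take $\nu=\nabla f(u)$ and $F_n(s)=\{f(x)-f(u)\}/h$. After adjusting the constants, we have

$$F_n\to\ell\ \text{ uniformly on bounded sets},\qquad -1-\chi(-s)\le F_n(s)\le1+\chi(s)\ \text{ on }\mathbb G_n\text{ for large }n.\tag{2.4}$$

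The normalized error $T_n=\{\hat f_n(u)-f(u)\}/h$ is the value at $0$ of the fit with drift $F_n$ on $\mathbb G_n$. For $R\ge2$, its local version is

$$T_{n,R}=\sup_{U\supset D_{1/R}}\ \inf_{L\supset D_{1/R}}\frac{\mathbb W_n(A)+\int_AF_n\,d\lambda_n}{\lambda_n(A)},\qquad A=D_R\cap U\cap L,\tag{2.5}$$

where $U$ and $L$ are upper and lower subsets of $\mathbb R^d$.

**Proposition 2.4.** *Assume (M). Let $\mathbb G_n\subset\Lambda_n$ be any boxes that eventually contain $D_R\cap\Lambda_n$ for each $R$. Let $F_n$ satisfy (2.4), and let $T_n$ be the corresponding fit at $0$. Then $T_n=O_P(1)$, and*

$$\lim_{R\to\infty}\limsup_n\Big\{\big|E[T_n]_{R-1}\big|+E\big|[T_n]_{R-1}-[T_{n,R}]_{R-1}\big|\Big\}=0.\tag{2.6}$$

*If (V) also holds, then $T_n\to0$ in probability.*

The proof is in Section A.2.

To describe the limit, let $\{(s_i,y_i)\}$ be a Poisson process on $\mathbb R^d\times(\mathbb R\setminus\{0\})$ with intensity $ds\,\Pi(dy)$, where $\Pi(t,\infty)=c_+t^{-\alpha}$ and $\Pi(-\infty,-t)=c_-t^{-\alpha}$. With $|A|$ denoting Lebesgue measure, put
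$$\mathbb W^\tau(A)=\sum_iy_i1\{s_i\in A,\ |y_i|>\tau\}-|A|\int_{|y|>\tau}y\,\Pi(dy).$$
This is stable noise with its small jumps removed. Define
$$\mathbb D_{R,\tau}=\sup_{U\supset D_{1/R}}\ \inf_{L\supset D_{1/R}}\frac{\mathbb W^\tau(A)+\int_A\ell(s)\,ds}{|A|},\qquad A=D_R\cap U\cap L.$$

**Theorem 2.5.** *In model (2.1), assume (2.3) with $1<\alpha<d/(d-1)$. The limit $\mathbb D=\lim_{R\to\infty}\lim_{\tau\downarrow0}\mathbb D_{R,\tau}$ exists in distribution, and at every regular point $u$,*
$$\Big(\frac n{f_1(u)\cdots f_d(u)}\Big)^{\kappa}\{\hat f_n(u)-f(u)\}\xrightarrow{d}\mathbb D.$$
*The law of $\mathbb D$ depends only on $(d,\alpha,c_+,c_-)$. It has mean zero, and its support is unbounded in both directions.*

*Proof.* Take $\nu=\nabla f(u)$ and the scale of Lemma 2.3(a), so that the left side is $T_n$. Define $T_{n,R,\tau}$ by (2.5) with $\mathbb W_n^\tau$ in place of $\mathbb W_n$. We first show that $T_{n,R,\tau}\xrightarrow{d}\mathbb D_{R,\tau}$.

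By (2.3) and the Poisson limit theorem, the points $(s,m^{-1/\alpha}\epsilon_s)$ in $D_R\times\{|y|>\tau\}$ converge in distribution to the finitely many Poisson points in that set. The centring terms also converge:
$$m^{1-1/\alpha}E\big[\epsilon1\{|\epsilon|>\tau m^{1/\alpha}\}\big]\to\int_{|y|>\tau}y\,\Pi(dy).$$
By Skorokhod's representation, we may assume that the points converge almost surely.

In each coordinate, the limiting locations are almost surely distinct and differ from $\pm R$ and $\pm1/R$. Hence, for large $n$, there is a homeomorphism $\pi_n$ of $\mathbb R^d$, acting increasingly on each coordinate separately, that fixes these four values and maps the limiting locations to the approximating ones. We can choose $\pi_n$ to converge uniformly to the identity. It permutes the sets $U$ and $L$ allowed in (2.5), and $A$ and $\pi_nA$ contain corresponding points.

Furthermore, uniformly over the allowed $A$,
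$$\lambda_n(\pi_nA)\to|A|,\qquad\int_{\pi_nA}F_n\,d\lambda_n\to\int_A\ell.$$
This is because $(U-\delta\mathbf 1)\setminus(U+\delta\mathbf 1)$ meets every line parallel to $\mathbf 1$ in length at most $2\delta\sqrt d$, and likewise for lower sets. Since $|A|\ge(2/R)^d$, the ratios converge uniformly, and the claimed convergence follows.

Lemma 2.3(a) gives $\lim_{\tau\downarrow0}\limsup_nE|T_{n,R}-T_{n,R,\tau}|=0$. Proposition 2.4 gives $\lim_R\limsup_nP(|T_n-T_{n,R}|>\varepsilon)=0$ for every $\varepsilon>0$. The laws of $T_{n,R}$, for fixed $R$, and those of $T_n$ are therefore Cauchy sequences in the complete Lévy–Prokhorov metric. Their limits are the laws of $\lim_\tau\mathbb D_{R,\tau}$ and $\lim_R\lim_\tau\mathbb D_{R,\tau}$, respectively. Lemma A.3 below gives $E|\mathbb D|<\infty$, and (2.6) then gives $E\mathbb D=0$.

For the support, we may take $f$ linear. Fix $t>0$, let $Q_0=[0,1]^d\cap\Lambda_n$, and let $v$ be the top point of $Q_0$. Put
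$$Y_n=\max_U\Big\{\mathbb W_n(U\setminus Q_0)+\int_U(F_n+t)\,d\lambda_n\Big\},$$
where $U$ runs over the upper subsets of $\{s\in\mathbb G_n:s\le v\}$ that contain $Q_0$. By (2.2), $T_n\le-t$ whenever $\mathbb W_n(Q_0)+Y_n\le0$.

For large $n$, $F_n(s)+t\le t+d+1-|v-s|_1$ on this box. Lemma A.2 below and the tightness of $\mathbb W_n(Q_0)$ thus show that $Y_n$ is bounded above in probability. The variable $\mathbb W_n(Q_0)$ is independent of $Y_n$. It converges to a stable law of index $\alpha\in(1,2)$, whose support is $\mathbb R$. Hence $P(\mathbb D\le-t)>0$. Symmetrically, $P(\mathbb D\ge t)>0$. □

### 2.3 A Lower Bound on the Rate of Convergence

The next result shows that the restriction on $\alpha$ reflects the behaviour of the estimator.

**Theorem 2.6.** *Consider model (2.1), and fix $u\in(0,1)^d$.*

*(a) Let $d\ge3$, and let the errors be non-degenerate with a finite moment of order greater than $d/(d-1)$. If $u$ is regular, then*
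$$\hat f_n(u)-f(u)=o_P(n^{-1/(2d)}).$$

*(b) For the same $d$ and errors, let $0<\delta_n=o(n^{-1/(2d)})$. There is a continuously differentiable $f$, with all partial derivatives positive on $[0,1]^d$, such that along a subsequence*
$$|\hat f_n(u)-f(u)|/\delta_n\to\infty\quad\text{in probability}.$$

*(c) If $d=2$ and the errors are normal with positive variance, the conclusion of (b) holds with $\delta_n=n^{-1/4}$.*

For $d\ge3$ and $\alpha>d/(d-1)$, part (b) applies to $\delta_n=n^{-\kappa}$, so Theorem 2.5 does not extend to any such $\alpha$. For $d\ge3$ and finite variance, it applies to $\delta_n=n^{-1/(d+2)}$.

The key step is that cones arbitrarily close to a suitable linear function have a bias of order $h$.

**Proposition 2.7.** *Let a scale satisfy (M), (V) and (N), and fix $u\in(0,1)^d$. There are $w\in(0,\infty)^d$, a sign $\varsigma\in\{-1,1\}$ and a subsequence with the following property. For each $0<\eta<\min_kw_k$, there is $c(\eta)>0$ such that, under the regression function $w\cdot(x-u)+\varsigma\eta|x-u|$,*
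$$P\{\varsigma\hat f_n(u)\ge c(\eta)h_n\}\to1$$
*along that subsequence.*

The proof is in Section A.3.

*Proof of Theorem 2.6.* Part (a) follows from Lemma 2.3(b) and Proposition 2.4.

For (b) and (c), take the corresponding scale from Lemma 2.3, so that $\delta_n=o(h_n)$, and apply Proposition 2.7. Put $\eta_j=2^{-j-1}\min_kw_k$ for $j\ge1$. Choose $n_1<n_2<\cdots$ in the subsequence so that the probability in the proposition, for $\eta_j$ and $n_j$, is at least $1-1/j$, and so that $c(\eta_j)h_{n_j}\ge2j\delta_{n_j}$. Let $r_j=c(\eta_j)h_{n_j}/(2\eta_j)$ and
$$f(x)=w\cdot(x-u)+\varsigma\sum_{j\ge1}\eta_j\Big(\sqrt{r_j^2+|x-u|^2}-r_j\Big).$$

The gradient of the $j$-th summand has norm at most $\eta_j$. Hence $f$ is continuously differentiable, its partial derivatives are at least $\min_kw_k/2$, and $f(u)=0$. All summands are non-negative, so their sum is at least $\eta_j|x-u|-\eta_jr_j$ for every $j$. By Lemma 2.2(i), with probability at least $1-1/j$,
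$$\varsigma\hat f_{n_j}(u)\ge c(\eta_j)h_{n_j}-\eta_jr_j\ge j\delta_{n_j}.\qquad\square$$

## 3 Applications: Tests and Confidence Intervals

Theorem 2.5 justifies procedures of the type proposed in Section 3 of Bagchi and Dhar (2018), with a different normalization and different quantiles.

**Corollary 3.1.** *Under the assumptions of Theorem 2.5, let $u$ be regular and $h_n=\{f_1(u)\cdots f_d(u)/n\}^\kappa$. Suppose that $\hat h_n/h_n\to1$ in probability, and let $t_1<t_2$ be continuity points of the law of $\mathbb D$. Then*
$$[\hat f_n(u)-\hat h_nt_2,\ \hat f_n(u)-\hat h_nt_1]$$
*has asymptotic coverage $P(t_1\le\mathbb D\le t_2)$. The test that rejects $f(u)=c_0$ when $\hat f_n(u)>c_0+\hat h_nt_2$ has asymptotic size $P(\mathbb D>t_2)$ and is consistent against $f(u)>c_0$.*

*Proof.* Apply Theorem 2.5 and Slutsky's lemma. Under the alternative, $\{f(u)-c_0\}/\hat h_n\to\infty$ in probability. □

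The corollary takes the tail parameters and $\hat h_n$ as given, and we do not study their estimation. Under finite variance, the situation is different.

**Corollary 3.2.** *Let $d\ge3$ with errors of finite positive variance, or $d=2$ with non-degenerate normal errors. For every $u\in(0,1)^d$, there is a continuously differentiable $f$ with positive partial derivatives such that*
$$\liminf_nP\{\hat f_n(u)-A_n\le f(u)\le\hat f_n(u)+B_n\}=0$$
*for all random sequences $A_n,B_n=O_P(n^{-1/(d+2)})$.*

*Proof.* Take $\delta_n=n^{-1/(d+2)}$ in Theorem 2.6(b) or (c). □

## 4 Concluding Remarks

For $d\ge3$ and power tails of index $\alpha>1$ with $\alpha\ne d/(d-1)$, the best exponent that the LSE attains at all regular points is $\min\{\kappa,1/(2d)\}$. The two terms have different origins. In a cube of side $k$, the sum of the errors has order $k^{d/\alpha}$ when $\alpha<2$. A level set can also gain order $k^{d-1}$ by selecting individual observations along its boundary. The limit law holds when the first quantity dominates, and a bias appears when the second does.

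We leave open the boundary index $\alpha=d/(d-1)$, non-normal errors with finite variance in the plane, and the exact rate in the plane under normal errors. The proof in Bagchi and Dhar (2018) uses a Taylor expansion with a quadratic remainder. Theorem 2.6 shows that their conclusion cannot hold under differentiability alone, which suffices for $d=1$ and for the block estimator. It does not decide the twice differentiable case.

## A Appendix: Technical Details

### A.1 Sums over Lower Sets

**Lemma A.1.** *Let $\xi_x$ be i.i.d. centred variables on a lattice box $Q$, with $|\xi_x|\le1$ and $E|\xi_x|\le p$. Put $M=p\,\#Q$. Then*
$$E\max_{L\subset Q}\Big|\sum_L\xi_x\Big|\le C_d\,\varphi(M).$$
*Here $\varphi(M)=M$ for $M\le1$. For $M>1$, $\varphi(M)=M^{1-1/d}$ if $d\ge3$, and $\varphi(M)=M^{1/2}\log(eM)$ if $d=2$.*

*Proof.* The case $M\le1$ follows from the triangle inequality. Otherwise, extend $Q$ upward so that its sides are powers of two, which multiplies $M$ by at most $2^d$. At level $j$, divide each side into $2^j$ equal intervals, or into single points if it is too short. Let $L_j$ be the union of the resulting cells contained in $L$, and $L^j$ the union of those meeting $L$.

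We claim that $\#(L^j\setminus L_j)\le d2^{-j}\#Q$. This is trivial if the cells are points. Otherwise, group the cells into diagonals by increasing together the indices of all coordinates whose intervals are not single points. If a cell meets $L$, all earlier cells on its diagonal lie in $L$. Each diagonal thus has at most one cell in $L^j\setminus L_j$, and the first cells of the diagonals form a fraction at most $d2^{-j}$ of all cells.

A grid with at most $K$ cells per side has at most $4^{K^{d-1}}$ lower sets, since each planar slice has at most $\binom{2K}K\le4^K$. Put $L_{-1}=\emptyset$. The set $L_j\setminus L_{j-1}$ therefore has at most $C2^{-j}\#Q$ points and at most $\exp(C2^{j(d-1)})$ possible values. Since $E\xi^2\le p$, Bernstein's inequality and a union bound give
$$E\max_L\Big|\sum_{L_j\setminus L_{j-1}}\xi_x\Big|\le C\big\{M^{1/2}2^{j(d-2)/2}+2^{j(d-1)}\big\}.$$

Sum this over $0\le j\le J$, where $2^J\le M^{1/d}<2^{J+1}$. The result is at most $C\varphi(M)$. The remaining sum over $L\setminus L_J$ is bounded in absolute value by
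$$d2^{-J}M+\sum_{L^J\setminus L_J}(|\xi_x|-E|\xi_x|).$$
The same argument bounds the expected maximum of this expression by $CM^{1-1/d}$. □

*Proof of Lemma 2.3.* Put $\Xi(Q)=\max_{L\subset Q}|\sum_L\epsilon|$. Since $U\cap L$ is the difference of two nested lower sets, $\|\mathbb W_n\|_Q\le2\Xi(Q)/(mh)$.

Suppose that $P(|\epsilon|>t)\le Ct^{-\alpha}$ for some $\alpha>1$. Split $\epsilon$ into its centred parts on $\{|\epsilon|\le1\}$ and on $\{2^{i-1}<|\epsilon|\le2^i\}$, $i\ge1$. Lemma A.1 gives

$$E\,\Xi(Q)\le C\sum_{i\ge0}2^i\varphi(2^{-i\alpha}\#Q).\tag{A.1}$$

(a) From (1.1), $m=h^{-\alpha/(\alpha-1)}$, so $mh=m^{1/\alpha}$. Choose $\zeta$ with $1-1/d<\zeta<1/\alpha$. Then $\varphi(M)\le C\min(M,M^\zeta)$. Splitting (A.1) at $2^i=(\#Q)^{1/\alpha}$ gives two geometric series, each bounded by $C(\#Q)^{1/\alpha}$. This is (M) with $\gamma=1/\alpha$ and $\beta=0$.

For $\mathbb W_n-\mathbb W_n^\tau$, only the terms with $2^i\le2\tau m^{1/\alpha}$ occur. Hence, for large $n$,
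$$E\|\mathbb W_n-\mathbb W_n^\tau\|_{D_R}\le C_R\,m^{-1/\alpha}(\tau m^{1/\alpha})^{1-\alpha\zeta}m^\zeta=C_R\,\tau^{1-\alpha\zeta}.$$

(b) Choose $q\in(d/(d-1),2]$ with $E|\epsilon|^q<\infty$. Take $\nu=\mathbf 1$, so that $m=N^{d/2}$ and $mh=m^{1-1/d}$. Condition (V) is immediate. Formula (A.1) with $\alpha=q$ gives $E\,\Xi(Q)\le C(\#Q)^{1-1/d}$, which is (M) with $\gamma=1-1/d$ and $\beta=0$.

Index the lattice points of $[0,1]^d$ by $z\in\{0,\dots,k\}^d$, where $k=\lfloor\sqrt N\rfloor$. The set
$$\{z:|z|_1<k\}\cup\{z:|z|_1=k,\ \epsilon_z<0\}$$
is a lower set. The expected sum of the errors over it is $-\binom{k+d-1}{d-1}E\epsilon^-$. This proves (N).

(c) For $k$ a power of two, let $k\,\omega(k)$ be the expected maximum of $-\sum_L\epsilon$ over the lower sets of a $k\times k$ square. Represent the errors as rescaled integrals of white noise over the cells of the unit square. This shows that $\omega$ is non-decreasing, and that $E\,\Xi(Q)\le2\sqrt{ab}\,\omega(b)$ for an $a\times b$ box whose sides $a\le b$ are powers of two.

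By (A.1) with $\alpha=3$, $\omega(k)\le C\log(ek)$. Dudley (1979) proved that white noise indexed by the lower sets of the unit square has no version with bounded paths. Dyadic lower sets are dense among lower sets for the measure of the symmetric difference, so $\omega(k)\to\infty$.

Since $\omega(k)k^{-1/4}\to0$, there are arbitrarily large powers of two $k$ such that $\omega(b)\le(b/k)^{1/4}\omega(k)$ for all powers of two $b\ge k$. For these $k$, take $N=\lceil k^2/\omega(k)\rceil$, $h=k/N$ and $\nu=\mathbf 1$. Then
$$m=k^2,\qquad mh\sim k\,\omega(k),\qquad n^{1/4}h\sim\omega(k)^{1/2}\to\infty.$$
Enlarging a box until its sides are powers of two gives (M) with $\gamma=1/2$ and $\beta=1/4$. Condition (V) holds with $q=2$, and (N) follows from the definition of $\omega$. □

We record one consequence of (V). Suppose that $S_n$ depends on $O(m)$ errors and is $C/(mh)$-Lipschitz in each of them. Burkholder's (1973) inequality bounds the $q$-th moment of a sum of martingale differences, for $1<q\le2$, by a constant times the sum of their $q$-th moments. Revealing the errors one at a time, we obtain

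$$E|S_n-ES_n|^q\le Cm(mh)^{-q}\to0.\tag{A.2}$$

### A.2 Proof of Proposition 2.4

Throughout this section, (M) holds and $m\ge1$. Since $\beta<\min(\gamma,1-\gamma)$, we can fix $\theta$ with

$$\max\Big\{1-\gamma,\frac1{d+1}\Big\}<\theta<\frac{d(1-\gamma)+1-\beta}{d+1}.\tag{A.3}$$

In particular, $\theta<1$. Each lemma below remains valid after a lattice translation. Each also has a mirror image, obtained by changing the signs of both the coordinates and the data.

**Lemma A.2.** *For $a>0$ and $R\ge0$, let*
$$\Gamma_n(R)=\sup_U\Big\{|\mathbb W_n(U)|-a\int_U(|s|_1-R)^+d\lambda_n\Big\},$$
*where $U$ runs over the finite upper subsets of $\{s\in\Lambda_n:s\le0\}$. Then $E\Gamma_n(R)^\theta\le C(1+R)^{\theta(d\gamma+\beta)}$, with $C$ independent of $n$ and $R$.*

*Proof.* Index the orthant by $z\in\{1,2,\dots\}^d$, counting away from its vertex. For $j\in\{0,1,\dots\}^d$, put
$$Q_j=\{z:2^{j_k}\le z_k<2^{j_k+1}\text{ for all }k\},\qquad V_j=\lambda_n(Q_j)=\prod_k\frac{2^{j_k}}{m^{1/d}},\qquad r_j=\max_k\frac{2^{j_k}}{m^{1/d}}.$$
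Call $j$ near if $r_j<C_0(1+R)$, and far otherwise. Here $C_0$ is a large constant depending only on $d$ and $\nu$.

If $U$ meets $Q_j$, it contains $Q_{j'}$, where $j'_k=(j_k-1)^+$. For far $j$, we have $|s|_1-R\ge cr_j$ on $Q_{j'}$. Also, $V_{j'}\ge2^{-d}V_j$, and each $j'$ arises from at most $2^d$ indices. Therefore
$$\Gamma_n(R)\le\sum_{j\text{ near}}\|\mathbb W_n\|_{Q_j}+\sum_{j\text{ far}}\big(\|\mathbb W_n\|_{Q_j}-cV_jr_j\big)^+.$$

By (M), the first sum has mean at most $C(1+R)^{d\gamma+\beta}$. For the second, use $\{(X-b)^+\}^\theta\le Xb^{\theta-1}$, valid for $X\ge0$ and $b>0$. The $\theta$-th moment of the $j$-th term is at most $CV_j^{\gamma+\theta-1}r_j^{\beta+\theta-1}$. The exponent of $V_j$ is positive, so these bounds, summed over the indices with $r_j=r$, give at most
$$Cr^{d(\gamma+\theta-1)+\beta+\theta-1}.$$
This exponent is negative by (A.3), and the values $r\ge1$ form a geometric sequence. Subadditivity of $t\mapsto t^\theta$ and Jensen's inequality finish the proof. □

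**Lemma A.3.** *Let $K\ge1$. Let a lattice box contain $[0,K]^d\cap\Lambda_n$, and suppose that $F\le\chi$ on it. The fit $\hat F$ with drift $F$ satisfies*
$$P\{\hat F(0)\ge(\overline ad+1)K\}\le CK^{-(d+1)\theta},$$
*where $C$ does not depend on $n$, $K$, $F$ or the box.*

*Proof.* Let $v$ be the top lattice point of $[0,K]^d$, and let $t=(\overline ad+1)K$. For $s\le v$, we have $F(s)-t\le-K-\underline a|v-s|_1$.

If $\hat F(0)\ge t$, the set $U=\{s\le v:\hat F(s)\ge t\}$ contains all lattice points of $[0,K]^d$, so $\lambda_n(U)\ge K^d$. By Lemma 2.2(iii),
$$0\le\mathbb W_n(U)+\int_U(F-t)\,d\lambda_n\le\Gamma_n(0)-K^{d+1},$$
where $\Gamma_n$ is taken with vertex $v$ and $a=\underline a$. Apply Lemma A.2 and Markov's inequality. □

By Lemma 2.2(ii), discarding the data outside a lower orthant can only increase the fit. The next lemma shows that this creates almost no upward bias when the vertex is far away. Fix $a\in(0,1]$, and put
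$$\psi_R(t)=\max\{t,\ a(t+R)-R\}.$$
For $H\ge0$, let $B=[-H,R]^d\cap\Lambda_n$. For $x\in\Lambda_n$, let $X(x)$ be the value at $x$ of the fit on $x+B$ with drift $s\mapsto\psi_R(\ell(s-x))$. The variables $X(x)$ are identically distributed.

**Lemma A.4.** $\limsup_{R\to\infty}\sup_{n,H}E[X(0)]_R\le0$.

*Proof.* We have $\psi_R\circ\ell\le\max(\ell,a\ell)\le\chi$, with $\underline a=a$ and $\overline a=1$. Lemma A.3 gives $P\{X(0)\ge t\}\le Ct^{-(d+1)\theta}$ for $1\le t\le R$. Since $(d+1)\theta>1$, the positive part of $[X(0)]_R$ is bounded in $L^p$ for some $p>1$, uniformly in $n$, $H$ and $R$.

Let $\Delta=\{x\in\Lambda_n:x\le0,\ \ell(x)\ge-R\}$, so that $\lambda_n(\Delta)\ge R^d/d!$. Let $G$ be the fit on $[-H-R,0]^d\cap\Lambda_n$ with drift $\psi_R\circ\ell$. For $x\in\Delta$, both corners of this box lie below the corresponding corners of $x+B$. Since $\psi_R$ is 1-Lipschitz and $\ell(x)\le0$,
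$$\psi_R(\ell(s-x))\le\psi_R(\ell(s))-\ell(x).$$
Parts (i) and (ii) of Lemma 2.2 now give $X(x)\le G(x)-\ell(x)$. Consequently,

$$[X(x)]_R\le\max\{G(x),-R\}-\ell(x)=(G(x)+R)^+-(\ell(x)+R).\tag{A.4}$$

Put $U=\{G\ge-R\}$. On the negative orthant, $\psi_R(\ell(s))+R=(\ell(s)+R)^+-a(|s|_1-R)^+$. The equality in Lemma 2.2(iii) yields
$$\int(G+R)^+d\lambda_n=\mathbb W_n(U)+\int_U(\psi_R\circ\ell+R)\,d\lambda_n\le\Gamma_n(R)+\int_\Delta(\ell+R)\,d\lambda_n.$$

Summing (A.4), we find that the average $\bar X$ of $[X(x)]_R$ over $\Delta$ is at most $d!\,\Gamma_n(R)/R^d$. Since $d\gamma+\beta<d$, Lemma A.2 shows that $\bar X^+\to0$ in probability as $R\to\infty$, uniformly in $n$ and $H$. By Minkowski's inequality, $\bar X^+$ is also bounded in $L^p$. Hence $E[X(0)]_R=E\bar X\le E\bar X^+\to0$ uniformly. □

*Proof of Proposition 2.4.* Lemma A.3 and its mirror image give $T_n=O_P(1)$.

Let $b$ be the top lattice point of $D_{1/R}$. The traces on $D_R\cap\Lambda_n$ of the sets in (2.5) are exactly the upper sets containing $-b$ and the lower sets containing $b$. By (2.2), $T_{n,R}$ lies between the values at $-b$ and $b$ of the fit with drift $F_n$ on $D_R\cap\Lambda_n$. By monotonicity, $T_n$ lies between the values at $-b$ and $b$ of the fit on $\mathbb G_n$.

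Take $a=\min(1,\underline a/2)$, with $\underline a$ from (2.4). For fixed $R$ and large $n$,

$$F_n(s)\le\psi_{R-1}(\ell(s-b))+\frac{d+1}R\qquad(s\in\mathbb G_n,\ s\le R\mathbf 1).\tag{A.5}$$

Indeed, in this orthant the left side is at most $\underline a\,\ell(s)+C_R$, and the right side is at least $a\ell(s)-C_R$. This proves (A.5) outside a bounded set. On that bounded set, it follows from $F_n\to\ell$, $\psi_{R-1}(t)\ge t$ and $\ell(b)\le d/R$.

For each of the two fits, lower the top corner of its box to the top lattice point below $b+(R-1)\mathbf 1$. Then increase the drift as in (A.5), and lower the bottom corner. None of these operations decreases the fit at $b$. Therefore
$$\max(T_n,T_{n,R})\le X_{\rm up}+(d+1)/R,$$
where $X_{\rm up}$ is $X(b)$ with parameter $R-1$ and a sufficiently large $H$. The mirror argument gives $\min(T_n,T_{n,R})\ge X_{\rm low}-(d+1)/R$.

By Lemma A.4 and its mirror image, there are $\varepsilon_R\downarrow0$ with $E[X_{\rm up}]_{R-1}\le\varepsilon_R$ and $E[X_{\rm low}]_{R-1}\ge-\varepsilon_R$. Both $[T_n]_{R-1}$ and $[T_{n,R}]_{R-1}$ lie between
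$$[X_{\rm low}]_{R-1}-(d+1)/R\qquad\text{and}\qquad[X_{\rm up}]_{R-1}+(d+1)/R.$$
Taking expectations proves (2.6).

Finally, assume (V). For fixed $R$, the denominators in (2.5) are bounded away from zero, so (A.2) applies to $[T_{n,R}]_{R-1}$. Together with (2.6), this gives $\lim_R\limsup_nE|[T_n]_{R-1}|=0$. Since $\min(|T_n|,1)\le|[T_n]_{R-1}|$, we conclude that $T_n\to0$ in probability. □

### A.3 Proof of Proposition 2.7

We work with $\nu=\mathbf 1$ and evaluate fits off the lattice by rounding each coordinate upward.

*Step 1: the fit cannot follow a sharp corner.* Let $L_0$ minimize $\mathbb W_n$ over the lower subsets of $[0,1]^d\cap\Lambda_n$. By (N) and (A.2), there is $c_0>0$ such that $P\{\mathbb W_n(L_0)\le-c_0\}\to1$.

For $y\in(0,1)$, the set $[-y,1]^d\setminus[0,1]^d$ is a disjoint union of $d$ boxes $Q_1,\dots,Q_d$, each of volume at most $2^dy$. Using (M), fix $y$ so that $\sum_kE\|\mathbb W_n\|_{Q_k}\le c_0/8$ for large $n$.

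Let $p_k$ have $k$-th coordinate $-y$ and all other coordinates $1$. The function $\min_ks_k+y\ell(s)/(2d)$ vanishes at $0$ and is at most $-y/2$ at each $p_k$. Mollify it, subtract its value at $0$, and multiply by a small positive constant. This gives a smooth $F$, with partial derivatives in some interval $[\underline a,\overline a]\subset(0,\infty)$, and a number $t$ such that
$$\max_kF(p_k)<t<F(0)=0,\qquad\int_{D_1}|F-t|\,d\lambda_n\le c_0/4\quad\text{for large }n.$$

Let $\hat F_n$ be the fit with drift $F$ on $D_R\cap\Lambda_n$, where $R$ will be fixed in Step 2. Consider the event
$$\mathcal E_n=\{\max_k\hat F_n(p_k)<t\le\hat F_n(0)\}.$$
On $\mathcal E_n$, the set $\{s\le\mathbf 1:\hat F_n(s)\ge t\}$ contains the lattice points of $[0,1]^d$ and lies in $[-y,1]^d$. Lemma 2.2(iii), applied to the lower set generated by $L_0$, gives
$$0\le\mathbb W_n(L_0)+\sum_k\|\mathbb W_n\|_{Q_k}+c_0/4.$$
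By Markov's inequality, $\limsup_nP(\mathcal E_n)\le1/2$.

*Step 2: a deterministic limit.* Let $\mu_n(s)$ be the smallest median of $\hat F_n(s)$. It is non-decreasing in $s$. Lemma A.3 and its mirror image provide constants $K,C_1$, independent of $R$, such that $|\mu_n-F|\le C_1$ on $D_{R-K-1}$ for large $n$. Choose $R_0$ with
$$\tfrac12\underline a\Big(\sqrt{1+R_0^2}-1\Big)>C_1,$$
and fix $R=R_0+K+6$.

Pass to a subsequence along which $\mu_n(z)\to\mu(z)$ at all rational $z\in D_{R_0+5}$. On $D_{R_0+4}$, define
$$g(s)=\inf\{\mu(z):z_k>s_k\text{ for all }k\}.$$
This function is upper semicontinuous, and $|g-F|\le C_1$.

Increasing one observation does not decrease any fitted value, and it increases their total by the same amount. Hence (A.2) applies to the average of $\hat F_n$ over any fixed box $[z,z']\subset D_{R_0+5}$ with rational corners and positive volume. This average lies between $\hat F_n(z)$ and $\hat F_n(z')$. It follows that
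$$\hat F_n(z)\le\mu(z')+o_P(1),\qquad\hat F_n(z')\ge\mu(z)-o_P(1).$$
Thus, for each $s\in D_{R_0+4}$ and $\varepsilon\in(0,1)$, with probability tending to one,

$$\hat F_n(s)\le g(s)+\varepsilon,\qquad\hat F_n(s+\varepsilon\mathbf 1)\ge g(s)-\varepsilon.\tag{A.6}$$

If $g=F$ on $D_2$, then (A.6) gives $P(\mathcal E_n)\to1$, contrary to Step 1. So $g(p)\ne F(p)$ for some $p\in D_2$. We treat the case $g(p)>F(p)$, which gives $\varsigma=1$. If $g(p)<F(p)$, replace $g$ by the lower semicontinuous function $\sup\{\mu(z):z_k<s_k\text{ for all }k\}\le g(s)$. The mirror image of the argument below then gives $\varsigma=-1$.

*Step 3: a touching point.* Put
$$\Theta(s)=F(s)+\tfrac12\underline a\Big(\sqrt{1+|s-p|^2}-1\Big).$$
The upper semicontinuous function $g-\Theta$ is positive at $p$ and negative on the sphere $|s-p|=R_0$. It therefore attains its maximum over the enclosed ball at an interior point $s_0$. Let $w=\nabla\Theta(s_0)$. All coordinates of $w$ are at least $\underline a/2$, and

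$$g(s_0)>F(s_0),\qquad g(s)\le g(s_0)+w\cdot(s-s_0)+o(|s-s_0|).\tag{A.7}$$

The vector $w$, the sign and the subsequence are now fixed.

*Step 4: comparison with a cone.* Fix $0<\eta<\min_kw_k$, and let
$$\Psi(s)=g(s_0)-\eta\rho/4+w\cdot(s-s_0)+\eta|s-s_0|.$$
By (A.7), we can take $\rho>0$ so small that, for $|s-s_0|\le3\rho$,

$$F(s)\le\Psi(s),\qquad g(s)\le g(s_0)+w\cdot(s-s_0)+\tfrac\eta2|s-s_0|.\tag{A.8}$$

Choose $\varepsilon\in(0,1)$ so small that $s_1=s_0+\varepsilon\mathbf 1$ satisfies $|s_1-s_0|<\rho$ and $\Psi(s_1)+\eta\rho/8\le g(s_0)-\varepsilon$. Since the errors are i.i.d., we may translate the rescaled design within $\Lambda_n$ so that $u_n$ corresponds to $s_1$ rounded upward. Let $\hat\Psi_n$ be the fit with drift $\Psi$ on this translated design.

At every point, the convex function $\Psi$ has a supporting affine function with positive gradient. Apply the last assertion of Proposition 2.4 to this affine function, after translating and rescaling the axes. With Lemma 2.2(i), this gives $\hat\Psi_n(s)\ge\Psi(s)-o_P(1)$ for each fixed $s$.

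The fits are monotone, while $\Psi$ and the upper bound for $g$ in (A.8) are continuous. Using a fine finite grid of points and (A.6), we obtain, uniformly on the shell $\rho\le|s-s_0|\le2\rho$,
$$\hat F_n\le\Psi-\eta\rho/4+o_P(1),\qquad\hat\Psi_n\ge\Psi-o_P(1).$$
The two fits use the same errors, and $F\le\Psi$ on the ball. By Lemma 2.2(iv) and (A.6), with probability tending to one,
$$\hat\Psi_n(s_1)\ge\hat F_n(s_1)\ge g(s_0)-\varepsilon\ge\Psi(s_1)+\eta\rho/8.$$

Finally, the triangle inequality gives, uniformly over the design,
$$\Psi(s)-\Psi(s_1)\le w\cdot(s-s_1)+\eta|s-s_1|=\frac{w\cdot(x-u)+\eta|x-u|}h+O\Big(\frac1{Nh}\Big).$$
By Lemma 2.2(i), under the regression function $w\cdot(x-u)+\eta|x-u|$, we have $\hat f_n(u)\ge\eta\rho h/16$ with probability tending to one along the subsequence. This proves the proposition with $c(\eta)=\eta\rho/16$. □
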